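# A Sharp Dichotomy for Contrastive Divergence Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive divergence (CD) fits an unnormalized model by running $m$ steps of a Markov chain from each data point. Its known convergence rates require an exponential family and a chain that is long compared with its relaxation time $\tau$. We determine the chain length needed in every regular analytic model of multivariate data, in the worst case over samplers. There are exactly two possibilities. If a power or the logarithm of the density is linear in the parameter, up to reparametrization, then one step suffices from every initialization. In every other model, the length needed within distance $\varepsilon$ of almost any true parameter is of order $1+\varepsilon^2\tau$. Longer chains give the parametric rate. Shorter chains can be trapped forever, although the expected log-likelihood has no spurious critical point in that region.

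## 1 Introduction

An estimator defined by an iterative algorithm is consistent only if the iterations lead to the right place. For maximum likelihood, this is a question about the landscape of an objective. Unnormalized models raise a second difficulty, because the gradient of the likelihood contains an intractable expectation. Contrastive divergence [9] replaces that expectation by the output of a short Markov chain started at the data. The resulting update need not be the gradient of any function [16].

Jiang, Wu, Jin and Wong [11] proved that CD is consistent in exponential families. Glaser, Huang and Gretton [7] obtained the parametric rate $O(n^{-1/2})$, and an asymptotic variance within a factor 4 of the Cramér–Rao bound. Both analyses work in the *long-run* regime, where the chain mixes well enough for the convexity of the negative log-likelihood to absorb the bias. Glaser et al. single out the extension to general unnormalized models as an open direction.

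CD was designed for nonlinear energies and short chains, so one would like to remove both restrictions. We show that either can be removed, and we identify all models in which short chains are safe.

**Contributions.** Call a model a *power family* if, in some parametrization, its density with respect to a carrier measure is proportional to $(1+a\,\psi^\top\phi(x))^{1/a}$ for a fixed $a\in\mathbb R$. The case $a=0$ denotes an exponential family.

Let $m^\star(\varepsilon,\tau)$ be the chain length from which on CD has no spurious fixed point within distance $2\varepsilon$ of the truth, for every sampler with relaxation time at most $\tau$. Our main result (Theorem 4.1 and Corollary 4.2) is that
$$
m^\star(\varepsilon,\tau)=1\quad\text{in power families},\qquad\quad
m^\star(\varepsilon,\tau)\asymp1+\varepsilon^2\tau\quad\text{in all other models}.
$$
The second statement holds for regular analytic models, at almost every true parameter, uniformly over small $\varepsilon$ and all $\tau\ge1$.

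Section 3 proves the upper bounds, with the parametric rate. Under a Lipschitz condition on the sampler, it also shows that averaging comes within a factor $2/(1-e^{-m/\tau})$ of the Cramér–Rao bound in general models.

Section 4 proves the matching lower bound. Its core is a rigidity theorem. Outside power families, a chain can conserve the likelihood ratio between a wrong parameter and the truth while moving every linear combination of the scores. Such a chain attracts CD to the wrong parameter.

## 2 Contrastive Divergence in Unnormalized Models

**Unnormalized models.** Let $\lambda$ be a $\sigma$-finite carrier measure on $\mathcal X$, and let $\mathcal D\subseteq\mathbb R^p$ be open and connected. We consider
$$
p_\psi(dx)=Z(\psi)^{-1}e^{\ell_\psi(x)}\lambda(dx),\qquad\psi\in\mathcal D,
$$
where $\ell_\psi(x)$ is twice continuously differentiable in $\psi$. Write
$$
s_\psi=\nabla_\psi\ell_\psi,\qquad H_\psi=\nabla^2_\psi\ell_\psi,\qquad\mathcal I(\psi)=\operatorname{Cov}_{p_\psi}(s_\psi)
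$$
for the unnormalized score, its derivative, and the Fisher information.

**Power families.** Let $\phi:\mathcal X\to\mathbb R^p$ have no nontrivial linear combination that is almost everywhere constant. The power family with exponent $a$, in its *natural parameter*, is
$$
\ell^{a}_\psi=\tfrac1a\log(1+a\,\psi^\top\phi)\quad(a\ne0),\qquad\ell^{0}_\psi=\psi^\top\phi. \tag{1}
$$
Its natural domain is the interior of the convex set of $\psi$ for which $1+a\psi^\top\phi>0$ everywhere and $Z(\psi)<\infty$.

A general model *is a power family* if $\ell_\psi(x)=\ell^a_{\vartheta(\psi)}(x)+\ell^\circ(x)+b(\psi)$. Here $\ell^\circ$ is absorbed into the carrier, and $\vartheta$ is a local diffeomorphism from $\mathcal D$ into the natural domain.

These are Amari's $\alpha$-families [1]. They include mixtures of known components, multivariate Student distributions with known degrees of freedom, and densities proportional to a fixed negative power of a positive polynomial. Their normalizing constants are in general intractable.

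**Estimation using contrastive divergence.** We observe i.i.d. samples $X_1,X_2,\dots$ from $p^\star=p_{\psi^\star}$. The parameter $\psi^\star$ lies in a compact convex set $\Psi\subset\mathcal D$. A *sampler* is a measurable family of Markov kernels $(k_\psi)_{\psi\in\Psi}$ such that $k_\psi$ leaves $p_\psi$ invariant.

> **Algorithm 1 (Online CD).** Given $\psi_0\in\Psi$, a chain length $m\ge1$ and step sizes $\eta_t>0$, repeat for $t=1,2,\dots$
> 1. Draw $\tilde X_t\sim k^m_{\psi_{t-1}}(X_t,\cdot)$.
> 2. Set $h_t=s_{\psi_{t-1}}(X_t)-s_{\psi_{t-1}}(\tilde X_t)$.
> 3. Set $\psi_t=\operatorname{Proj}_\Psi(\psi_{t-1}+\eta_th_t)$.

Let $h(\psi)$ be the random update computed at $\psi$, and let $\bar h(\psi)=\mathbb E\,h(\psi)$. A *spurious fixed point* is a parameter with $\bar h(\psi)=0$ and $p_\psi\ne p^\star$. This notion does not depend on the parametrization, and it is unaffected by invertible preconditioning.

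## 3 Non-asymptotic analysis of online CD beyond exponential families

### 3.1 Preliminaries and Assumptions

Let $\alpha$ be the supremum over $\psi\in\Psi$ of the operator norm of $k_\psi$ on centered functions in $L^2(p_\psi)$. The *relaxation time* of the sampler is $\tau=1/(1-\alpha)$.

Adapting the restricted spectral gap of [7], we define $\alpha_{\rm res}\le\alpha$ in the same way, using only centered linear combinations of the coordinates of $s_\psi$. We do not assume reversibility. Balls $B(\psi,\rho)$ are closed.

**Assumption A1.** The matrix $\mathcal I(\psi)$ is nonsingular on $\mathcal D$. For each $\psi^\circ\in\mathcal D$ there are $\delta>0$ and a function $M$ such that
$$
\sup_{\psi\in B(\psi^\circ,\delta)}\big(\|s_\psi(x)\|+\|H_\psi(x)\|\big)\le M(x),\qquad\mathbb E_{p_{\psi^\circ}}e^{\delta M}<\infty.
$$

**Assumption A2.** The space $\mathcal X\subseteq\mathbb R^d$ is open and connected, and $\lambda$ has a positive continuous Lebesgue density. The map $(\psi,x)\mapsto\ell_\psi(x)$ is real analytic. The matrix $\nabla_xs_\psi(x)$ has rank at least two at some $(\psi,x)$.

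Assumption A1 holds in every minimal regular exponential family. Assumption A2 is used only in Section 4. Its rank condition says that the score depends on the data through more than one scalar.

### 3.2 Results

Both convergence theorems rest on the following bounds, for suitable $\mu,\sigma>0$ and all $\psi\in\Psi$:
$$
\langle\psi^\star-\psi,\bar h(\psi)\rangle\ge\mu\|\psi-\psi^\star\|^2,\qquad\mathbb E\|h(\psi)\|^4\le\sigma^4. \tag{2}
$$
Passing from (2) to a rate is standard [14].

**Lemma 3.1.** *Assume (2), and take $\eta_t=\eta/(t+t_0)$ with $\eta\ge1/\mu$ and $t_0\ge0$. For every $\psi_0\in\Psi$ and $n\ge1$,*
$$
\mathbb E\|\psi_n-\psi^\star\|^2\le\frac{\max\{\eta^2\sigma^2,\ \operatorname{diam}(\Psi)^2\max(2\eta\mu,1+t_0)\}}{n+t_0}. \tag{3}
$$

All results of this section are proved in Appendix C.

#### 3.2.1 Parametric convergence with one step

**Theorem 3.2.** *Consider a power family in its natural parameter, any compact convex subset $\Psi\ni\psi^\star$ of its natural domain, and any sampler with $\alpha_{\rm res}<1$. Then (2) holds for every $m\ge1$, with $\mu$ and $\sigma$ independent of $m$. Consequently, (3) holds.*

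The proof makes no comparison with the likelihood gradient. In a power family, $p^\star/p_\psi$ is an increasing function of $(\psi^\star-\psi)^\top s_\psi$. A rearrangement inequality then gives the update the correct sign for every invariant kernel.

#### 3.2.2 Parametric convergence in general models

**Theorem 3.3.** *Assume A1 and fix $\psi^\star\in\mathcal D$. There are $c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\Psi\subseteq B(\psi^\star,2\varepsilon)$. For every sampler with relaxation time at most $\tau$, and every*
$$
m\ge\varepsilon^2\tau/c_0,
$$
*the bounds (2) hold with $\mu=c_0\min(1,m/\tau)$ and $\sigma=1/c_0$. Consequently, (3) holds.*

Bounding the nonlinear part of the energy by its size would require $m\gtrsim\varepsilon\tau$. The second factor of $\varepsilon$ arises because a chain that barely changes the data distribution also barely changes the mean of that nonlinear part.

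#### 3.2.3 Near-optimality with averaging

For $Y\sim p_\psi$ and $Y'\sim k_\psi^m(Y,\cdot)$, define $A(\psi)=\mathbb E[(s_\psi(Y)-s_\psi(Y'))\,s_\psi(Y)^\top]$. Put $A=A(\psi^\star)$.

**Theorem 3.4.** *In the setting of Theorem 3.2 or 3.3, fix $m$. Suppose that $\psi^\star$ is interior to $\Psi$, that $\alpha<1$, and that $\|A(\psi)-A\|=O(\|\psi-\psi^\star\|)$. Take $\eta_t=\eta t^{-\beta}$ with $\beta\in(\frac12,1)$. Then $\bar\psi_n=\frac1n\sum_{t\le n}\psi_t$ satisfies*
$$
\sqrt n\,(\bar\psi_n-\psi^\star)\Rightarrow\mathcal N(0,\Sigma),\qquad\Sigma=A^{-1}+A^{-\top}\preceq\frac2{1-\alpha^m}\,\mathcal I(\psi^\star)^{-1}.
$$

The factor 4 in [7] concerns exponential families with $m$ of order $\log n$. That result is stated in mean square and has no Lipschitz condition.

## 4 Long chains are necessary outside power families

### 4.1 Background: a Gaussian example

Let $p_\psi=\mathcal N((\psi_1,\psi_2,\psi_1^2),\mathrm{Id}_3)$ and $\psi^\star=(b,0)$. For $\tau\ge3$, use the random-scan Gibbs sampler that selects the first coordinate with probability $1/\tau$, and the other two with equal probability. Its relaxation time is $\tau$. If $\gamma_i$ is the probability that coordinate $i$ is refreshed within $m$ steps, then
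$$
\bar h(\psi)=\Big((b-\psi_1)\big(\gamma_1+2\gamma_3\psi_1(b+\psi_1)\big),\ -\gamma_2\psi_2\Big).
$$
There are spurious zeros within distance $2|b|$ of $\psi^\star$ when $b^2>2\gamma_1/\gamma_3$. Since $\gamma_1\le m/\tau$ and $\gamma_3\ge1/3$, this happens whenever $m<b^2\tau/6$.

The likelihood gradient corresponds to $\gamma_i=1$, and it has no spurious zero for $|b|<\sqrt2$. We now show that this phenomenon, with the same scaling, occurs in every model other than (1).

### 4.2 The dichotomy

#### 4.2.1 Inconsistency of short-run CD

**Theorem 4.1.** *Assume A1 and A2, and suppose that the model is not a power family. For every $\psi^\star$ outside a closed null subset of $\mathcal D$, there are $c_1,\varepsilon_1>0$ with the following property.*

*Let $0<\varepsilon\le\varepsilon_1$, $\tau\ge1/(c_1\varepsilon^2)$ and $\Psi=B(\psi^\star,2\varepsilon)$. There are a point $\psi^\dagger$ at distance $\varepsilon$ from $\psi^\star$, and a sampler with relaxation time at most $\tau$, such that for every*
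$$
m\le c_1\varepsilon^2\tau
$$
*the following statements hold.*

1. *CD has a spurious fixed point in $B(\psi^\dagger,\varepsilon/2)$.*
2. *For every $\psi_0\in B(\psi^\dagger,c_1\varepsilon)$ and all deterministic step sizes with $S=\sum_t\eta_t^2<\infty$, the event*
$$
\|\psi_t-\psi^\star\|\ge\varepsilon/2\quad\text{for all }t
$$
*has positive probability. This probability is at least $1-S/(c_1\varepsilon^2)$.*

*The sampler is a uniformly ergodic mixture of Metropolis–Hastings kernels whose proposals do not depend on $\psi$.*

The likelihood is not responsible for this failure. With exact sampling, $\bar h$ is the gradient of the expected log-likelihood. For small $\varepsilon$, Theorem 3.3 shows that its only zero in $\Psi$ is $\psi^\star$.

To state the dichotomy, let $m^\star(\varepsilon,\tau)$ be the least $m_0\ge1$ such that CD has no spurious fixed point in $B(\psi^\star,2\varepsilon)\subset\mathcal D$, for all $m\ge m_0$ and all samplers on that ball with relaxation time at most $\tau$.

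**Corollary 4.2 (Dichotomy).** *Assume A1 and A2. If the model is a power family, then $m^\star(\varepsilon,\tau)=1$ for all $\psi^\star$, $\varepsilon$ and $\tau$. Otherwise, for almost every $\psi^\star$, there are $c,C>0$ such that*
$$
c\,(1+\varepsilon^2\tau)\le m^\star(\varepsilon,\tau)\le C\,(1+\varepsilon^2\tau)\qquad\text{for all }0<\varepsilon\le c\text{ and }\tau\ge1.
$$

*Proof.* In a power family, $\bar h(\psi)$ is the mean update in the natural parameter multiplied by the invertible matrix $D\vartheta(\psi)^\top$. Apply Theorem 3.2 on the segment from $\vartheta(\psi)$ to $\vartheta(\psi^\star)$, with kernel $k_\psi$ at the first endpoint and exact samplers elsewhere. It shows that $\bar h(\psi)\ne0$ unless $p_\psi=p^\star$. The second statement combines Theorems 3.3 and 4.1. ∎

#### 4.2.2 Proof of Theorem 4.1

The proof has three steps. The lemmas are proved in Appendix D.

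**Step 1: a pointwise test for power families.** Let $V_\psi$ be the space of functions on $\mathcal X$ spanned by $1$ and the coordinates of $s_\psi$. By A1 it has dimension $p+1$. Say that the model is *flat at $\psi$* if, for some $a\in\mathbb R$, every entry of $H_\psi+a\,s_\psi s_\psi^\top$ belongs to $V_\psi$. The number $a$ may depend on $\psi$.

**Lemma 4.3.** *Under A1 and A2, either the model is a power family, or the set of parameters at which it is flat is closed and null.*

By A2, some $2\times2$ minor of $\nabla_xs_\psi(x)$, at a fixed $x$, is a nonzero analytic function of $\psi$. Its zero set is closed and null. We take $\psi^\star$ outside both of these null sets.

**Step 2: a direction whose level sets reveal the curvature.** Below, $d$ is the differential in $x$. The relation $df\wedge dg=0$ says that $f$ is locally constant along the regular level sets of $g$.

**Lemma 4.4 (Rigidity).** *Assume A1 and A2. Suppose that the model is not flat at $\psi$, and that $\nabla_xs_\psi$ has rank at least two somewhere. Then there is a unit vector $v$ such that, for all $u\perp v$ and $\theta\in\mathbb R$,*
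$$
d\big(u^\top s_\psi+\theta\,v^\top H_\psi v\big)\wedge d\big(v^\top s_\psi\big)\equiv0\quad\Longrightarrow\quad u=0,\ \theta=0. \tag{4}
$$

**Step 3: building the trap.** Take such a vector $v$ at $\psi^\star$, and set $\psi^\dagger=\psi^\star+\varepsilon v$. Our sampler moves mostly along the level sets of $p^\star/p_{\psi^\dagger}$, on which the two distributions have the same conditional laws.

By (4), these moves pull the parameter toward $\psi^\dagger$ with stiffness at least of order $\varepsilon^2$. Rare global moves supply the spectral gap, and they exert a force of order at most $\varepsilon m/\tau$. At distances of order $\varepsilon$, the pull dominates when $m/\tau\ll\varepsilon^2$.

**Lemma 4.5.** *There are $\kappa\in(0,\frac12]$ and $c_1,\varepsilon_1>0$ with the following property. For $\varepsilon\le\varepsilon_1$ and $\tau\ge1/(c_1\varepsilon^2)$, there is a sampler of the type stated in Theorem 4.1, with relaxation time at most $\tau$, that stays put with probability at least $1/4$ at each step. For every $m\le c_1\varepsilon^2\tau$, its mean update $\bar h$ is continuous, and*
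$$
\langle\psi^\dagger-\psi,\bar h(\psi)\rangle>0\qquad\text{whenever }\ \kappa\varepsilon/2\le\|\psi-\psi^\dagger\|\le\kappa\varepsilon. \tag{5}
$$

By (5) and Brouwer's theorem, $\bar h$ has a zero in $B(\psi^\dagger,\kappa\varepsilon)$. This zero is spurious by Lemma B.2(c), which proves the first assertion.

For the second, let $\Lambda(\psi)$ be the squared distance from $\psi$ to $B(\psi^\dagger,\kappa\varepsilon/2)$. Its gradient is 2-Lipschitz, vanishes on that ball, and is elsewhere a positive multiple of $\psi-\psi^\dagger$. Projection onto $\Psi$ does not increase $\Lambda$, since $\Psi$ contains the ball. Lemma B.2(a) gives $\mathbb E\|h(\psi)\|^2\le\sigma^2$ for a constant $\sigma$. Thus, while $\psi_{t-1}\in B(\psi^\dagger,\kappa\varepsilon)$, inequality (5) implies
$$
\mathbb E[\Lambda(\psi_t)\mid\psi_0,\dots,\psi_{t-1}]\le\Lambda(\psi_{t-1})+\sigma^2\eta_t^2.
$$
Start in the inner ball, and stop at the first exit from $B(\psi^\dagger,\kappa\varepsilon)$. At that time $\Lambda\ge\kappa^2\varepsilon^2/4$. The probability of ever exiting is therefore at most $4\sigma^2S/(\kappa\varepsilon)^2$. This is the stated bound, after decreasing $c_1$.

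Finally, the first $T$ updates all vanish with probability at least $4^{-mT}$. Choose $T$ with $4\sigma^2\sum_{t>T}\eta_t^2<(\kappa\varepsilon)^2$, and apply the exit bound from time $T$. The probability of never exiting is then positive. ∎

### 4.3 Beyond tailored samplers

The sampler above is adapted to the model. If the carrier measure, which is the fixed part of the energy, may be chosen instead, an ordinary sampler already fails. Appendix D.4 proves the following.

**Proposition 4.6.** *Under the assumptions of Theorem 4.1, for almost every $\psi^\star$ and every $m$, there are a ball in $\mathcal X$, a carrier density on it bounded above and away from zero, and a radius $\varrho>0$ with the following property. For the model $e^{\ell_\psi}$ with this carrier, CD with random-walk Metropolis and proposals uniform on $B(x,\varrho)$ has a spurious fixed point.*

**Remark (Examples).** Suppose that a model contains an exponential arc $e^{\ell+\theta g}$, with $\theta$ in an interval and $g$ nonconstant. The functions $e^{a\theta g}$ span an infinite-dimensional space, so the model cannot be a power family with $a\ne0$. If its log-likelihood ratios also span more than $p$ dimensions modulo constants, then $a=0$ is excluded too.

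This test applies to Gaussian–Bernoulli restricted Boltzmann machines, to products of Student experts with trainable filters and exponents, and to networks with nonpolynomial analytic activations and trainable hidden and output weights. Theorem 4.1 covers these models on any domain where A1 and A2 hold.

## 5 Related Work

The closest works are [7] and [11], whose setting we adopt. MacKay [12] and Carreira-Perpiñán and Hinton [2] showed that CD can differ from maximum likelihood. Yuille [18] gave sufficient conditions for convergence through stochastic approximation. Hyvärinen [10] identified one-step Gibbs CD with pseudolikelihood in fully visible Boltzmann machines. Yair and Michaeli [17] expressed the update for reversible kernels as the gradient of a time-reversal classification loss. These works do not characterize the models in which short chains succeed.

Flatness in Step 1 is the vanishing of one of Amari's embedding curvatures [1], which extend Efron's statistical curvature [5]. For a fixed exponent, its relation to power families is classical [1]. Lemma 4.3 also shows that the exponent cannot vary, in the manner of Schur's lemma in Riemannian geometry. Gayen and Kumar [6] reach power-law families by a different route, through a Darmois–Koopman–Pitman theorem for robust likelihoods.

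The proof of Theorem 3.2 uses the convexity argument behind the H-theorem for Markov chains. The entropy inequality in the proof of Theorem 3.3 appears in [4]. Theorem 3.4 follows the argument of Polyak and Juditsky [15].

## 6 Discussion

For regular analytic models, a short-run guarantee based only on a spectral gap exists exactly for power families. In all other models, the guaranteed radius of convergence is of order $\sqrt{m/\tau}$ when $m/\tau$ is small.

The results have several limits. The lower bound is a worst case over samplers, and a particular sampler may do better. The constants depend on the model. We assume that the model is well specified, and the rates concern online CD. In power families, spurious fixed points are absent in every parametrization, but we prove global convergence only in the natural one.

The upper bounds hold on any sample space, but the classification does not cover discrete or scalar data. Some rank condition is needed. The family $e^{-(x-\psi)^4}$ on $\mathbb R$ is not a power family, yet its likelihood ratios are monotone in the score, so the rearrangement argument excludes spurious fixed points.

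---

# Supplementary Material

## A Notations

For a given $\psi$, put $w=\psi^\star-\psi$ and $r=dp^\star/dp_\psi$. Let $\|\cdot\|_q$ be the norm of $L^q(p_\psi)$.

Let $Y\sim p_\psi$ and $Y'\sim k^m_\psi(Y,\cdot)$, so that $Y'\sim p_\psi$ as well. Inside expectations, $g$ and $g'$ stand for $g(Y)$ and $g(Y')$, and $s$ stands for $s_\psi$. A change of measure gives
$$
\bar h(\psi)=\mathbb E[r\,(s-s')],\qquad\mathbb E\|h(\psi)\|^4=\mathbb E[r\,\|s-s'\|^4]. \tag{6}
$$
Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the model and on $\psi^\star$.

## B Auxiliary Tools

**Lemma B.1.** *Let $W\ni1$ be a finite-dimensional space of continuous functions on a connected space. If $gW\subseteq W$, then $g$ is constant.*

*Proof.* All powers of $g$ lie in $W$, so $g$ satisfies a nontrivial polynomial equation. It is therefore continuous with finitely many values. ∎

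**Lemma B.2.** *Assume A1. There is $\varepsilon_0>0$ such that the following hold on $B(\psi^\star,2\varepsilon_0)$.*

*(a) The function $\log Z$ is Lipschitz, and $p_\psi\le Kq$ for a fixed constant $K$ and probability measure $q$. Moreover, $\|r\|_4+\|s_\psi\|_8\le C$, and $\mathbb E\|h(\psi)\|^4\le C$ for every sampler and every $m$.*

*(b) Each of $\log r$, $r$ and $2\sqrt r$ has the form $w^\top s_\psi+\mathrm{const}+e$, with $\|e\|_4\le C\|w\|^2$.*

*(c) We have $\|r-1\|_2\le C\|w\|$ and $\operatorname{Var}_{p_\psi}(\sqrt r)\ge c\|w\|^2$.*

*Proof.* Take $\delta$ and $M\ge1$ from A1 at $\psi^\star$, and let $2\varepsilon_0\le\delta/10$. Then $|\ell_\psi-\ell_{\psi^\star}|\le\|w\|M\le\delta M/10$. By dominated convergence, $\log Z$ is continuously differentiable and $\mathcal I$ is continuous. Hence
$$
r^{\pm1}\le Ce^{\delta M/10},\qquad|\log r|\le C\|w\|M.
$$
We can therefore take $q\propto e^{\delta M/10}p^\star$. For each $j$, the function $M^je^{\delta M/10}$ has uniformly bounded $L^4(p_\psi)$ norm. With (6) and the Cauchy–Schwarz inequality, this proves (a).

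Taylor's formula gives $\log r=w^\top s_\psi+\mathrm{const}+O(\|w\|^2M)$. Now apply $|e^z-1-z|\le z^2\max(1,e^z)$ with $z=\log r$ and with $z=\frac12\log r$. This proves (b).

Part (c) follows by taking standard deviations in (b), using $\mathbb Er=1$, and decreasing $\varepsilon_0$. ∎

## C Proofs for the upper bounds

### C.1 Proof of Lemma 3.1

Put $\delta_t=\mathbb E\|\psi_t-\psi^\star\|^2$. Projection is nonexpansive, so (2) gives
$$
\delta_t\le(1-2\mu\eta_t)\delta_{t-1}+\sigma^2\eta_t^2. \tag{7}
$$
Let $N$ be the numerator in (3), and put $u=t+t_0$. If $u\le\max(2\eta\mu,1+t_0)$, then $\delta_t\le\operatorname{diam}(\Psi)^2\le N/u$. Otherwise $t\ge2$ and $u>2$, and by induction
$$
\delta_t\le\Big(1-\frac2u\Big)\frac N{u-1}+\frac N{u^2}\le\frac Nu.\qquad∎
$$

### C.2 Proof of Theorem 3.2

Here constants may also depend on $\Psi$.

**Moments.** Suppose that $a\ne0$, and choose $\delta>0$ with $\Psi+B(0,\delta)$ inside the natural domain. Positivity on this set gives $1+a\psi^\top\phi\ge|a|\delta\|\phi\|$ on $\Psi$. Thus $s_\psi=\phi/(1+a\psi^\top\phi)$ is uniformly bounded, and so is $\log r$.

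If $a=0$, every moment of $s_\psi=\phi$ under $p_\psi$ is bounded on $\Psi$. For small fixed $\zeta>0$, so is
$$
\mathbb E\,r^{1+\zeta}=Z(\psi^\star+\zeta w)\,Z(\psi)^\zeta\,Z(\psi^\star)^{-1-\zeta}.
$$
In both cases, (6) and Hölder's inequality give the moment bound in (2). Also, $Z$ and $\mathcal I$ are continuous.

If $u^\top s_\psi$ equals a constant $b$ almost everywhere, then $(u-ab\psi)^\top\phi=b$. This forces $b=0$ and $u=0$. Hence $\mathcal I\succeq c\,\mathrm{Id}$ on $\Psi$.

**Drift.** Put $z=w^\top s_\psi$. By (1), $e^{\ell_{\psi^\star}-\ell_\psi}=\exp_a(z)$, where $\exp_a(z)=(1+az)^{1/a}$ and $\exp_0=\exp$.

Let $\Phi$ be a primitive of $\exp_a$. It is convex, since $\Phi''=\exp_a^{1-a}>0$. The variables $\Phi(z)$ and $\Phi(z')$ are integrable and have the same law. So (6) gives
$$
\langle w,\bar h(\psi)\rangle=\frac{Z(\psi)}{Z(\psi^\star)}\,\mathbb E\big[\Phi(z')-\Phi(z)-\Phi'(z)(z'-z)\big].
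$$
The integrand is nonnegative. On the event $E_R=\{\|s\|\le R,\ \|s'\|\le R\}$, it is at least $c_R(z-z')^2$, with $c_R>0$ independent of $\psi$ and $m$. Indeed, $\Phi''$ is monotone and is bounded below at $z$ and $z'$. For $a\ne0$ this holds because $\log r$ is bounded, and for $a=0$ because $|z|,|z'|\le R\operatorname{diam}\Psi$.

Let $\bar z=z-\mathbb Ez$. Invariant kernels contract $L^2(p_\psi)$, so $\|k_\psi^m\bar z\|_2\le\|k_\psi\bar z\|_2\le\alpha_{\rm res}\|\bar z\|_2$. Therefore
$$
\mathbb E(z-z')^2\ge2(1-\alpha_{\rm res})\operatorname{Var}(z)\ge c(1-\alpha_{\rm res})\|w\|^2.
$$
The Cauchy–Schwarz and Markov inequalities give $\mathbb E[(z-z')^2\mathbf 1_{E_R^c}]\le C\|w\|^2/R^2$. Choosing $R$ large in terms of $\alpha_{\rm res}$ proves (2). ∎

### C.3 Proof of Theorem 3.3

The moment bound is Lemma B.2(a). For the drift, put $\mathcal E=\mathbb E(\sqrt r-\sqrt{r'})^2$. Since $1-\alpha^m\ge\frac12\min(1,m/\tau)$, Lemma B.2(c) gives
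$$
\mathcal E\ge2(1-\alpha^m)\operatorname{Var}(\sqrt r)\ge c\min(1,m/\tau)\|w\|^2. \tag{8}
$$
Write $\log r=w^\top s+\mathrm{const}+e$, as in Lemma B.2(b). Since $\mathbb E[re]=\mathbb E[r'e']$, identity (6) becomes
$$
\langle w,\bar h(\psi)\rangle=\mathbb E[r\log(r/r')]-\mathbb E[(r'-r)e'].
$$
The inequality $\log y\le y-1$ gives $r\log(r/r')\ge2(r-\sqrt{rr'})$. The expectation of the right side is $\mathcal E$.

For the second term, factor $r'-r=(\sqrt{r'}-\sqrt r)(\sqrt{r'}+\sqrt r)$. Hölder's inequality gives
$$
|\mathbb E[(r'-r)e']|\le2\sqrt{\mathcal E}\,\|\sqrt r\|_4\|e\|_4\le C\sqrt{\mathcal E}\,\|w\|^2.
$$
Our hypotheses give $\|w\|^2\le4\min(\varepsilon_0^2,c_0m/\tau)$. By (8), $C\|w\|^2\le\frac12\sqrt{\mathcal E}$ once $c_0$ and $\varepsilon_0$ are small. Then $\langle w,\bar h(\psi)\rangle\ge\mathcal E/2$, and (8) concludes the proof. ∎

### C.4 Proof of Theorem 3.4

Here constants may depend on all the fixed data of the algorithm. Put $\Delta_t=\psi_t-\psi^\star$.

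By Chung's lemma [3], the recursion (7) with $\eta_t=\eta t^{-\beta}$ and $0<\beta<1$ implies $\delta_t=O(t^{-\beta})$. The process $\|\Delta_t\|^2+\sigma^2\sum_{j>t}\eta_j^2$ is a nonnegative supermartingale whose mean tends to zero. Hence $\Delta_t\to0$ almost surely. Also $\sum_t\eta_t^2\|h_t\|^2<\infty$ almost surely. Since $\psi^\star$ is interior, the projection acts only finitely often.

By Lemma B.2, identity (6) and the assumption on $A(\psi)$,
$$
\bar h(\psi)=Aw+O(\|w\|^2),\qquad\operatorname{Cov}h(\psi)=A+A^\top+O(\|w\|).
$$
The second expansion uses $\mathbb E[(s-s')(s-s')^\top]=A(\psi)+A(\psi)^\top$. Both extend to all of $\Psi$ by the moment bound.

With $\xi_t=h_t-\bar h(\psi_{t-1})$, we obtain
$$
A\sum_{t\le n}\Delta_{t-1}=\sum_{t\le n}\xi_t-\sum_{t\le n}\frac{\Delta_t-\Delta_{t-1}}{\eta_t}+O\Big(\sum_{t\le n}\|\Delta_{t-1}\|^2\Big)+R_n.
$$
The term $R_n$ collects the projections and is almost surely eventually constant. After summation by parts, the second sum on the right has expected norm $O(n^{\beta/2})$. The third has expectation $O(n^{1-\beta})$. Both are $o(\sqrt n)$.

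The martingale differences $\xi_t$ have bounded fourth moments, and their conditional covariances converge almost surely to $A+A^\top$. The martingale central limit theorem [8, Corollary 3.1] then gives $n^{-1/2}\sum_{t\le n}\xi_t\Rightarrow\mathcal N(0,A+A^\top)$.

Let $\gamma=1-\alpha^m$ and $\mathcal I=\mathcal I(\psi^\star)$. We have $u^\top Au\ge\gamma\,u^\top\mathcal Iu$, so $A$ is invertible. The limiting covariance is $A^{-1}(A+A^\top)A^{-\top}=\Sigma$. For $y=Au$,
$$
(y^\top u)^2\le(y^\top\mathcal I^{-1}y)(u^\top\mathcal Iu)\le\gamma^{-1}(y^\top\mathcal I^{-1}y)(y^\top u).
$$
Thus $y^\top\Sigma y=2y^\top u\le2\gamma^{-1}y^\top\mathcal I^{-1}y$. ∎

## D Proofs for the lower bounds

### D.1 Proof of Lemma 4.3

**The flat set is analytic.** Fix a basis $(E_j)$ of the symmetric $p\times p$ matrices. For every $\psi$, the matrix-valued functions $E_j$, $s_iE_j$ and $ss^\top$ are linearly independent. For the first two groups this follows from A1. If $ss^\top$ were in their span, then $s_iV_\psi\subseteq V_\psi$, contradicting Lemma B.1.

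The model is flat at $\psi$ exactly when adding $H_\psi$ makes this list dependent. By analyticity in $x$, dependence can be tested in $L^2$ of a fixed closed ball in $\mathcal X$. The corresponding Gram determinant is analytic in $\psi$. Its zero set is therefore either closed and null, or all of $\mathcal D$.

Assume the latter. Solving the normal equations gives analytic functions $a$, $\Gamma^l_{ij}$ and $b_{ij}$ of $\psi$ such that
$$
H_{ij}=-a\,s_is_j+L_{ij}+b_{ij},\qquad L_{ij}=\sum_l\Gamma^l_{ij}s_l. \tag{9}
$$

**The exponent is constant.** Differentiate (9) in $\psi_k$, and use (9) again to eliminate second derivatives. Modulo $V_\psi$, this gives
$$
\partial_kH_{ij}\equiv-(\partial_ka)\,s_is_j+2a^2s_is_js_k-a\,(L_{ik}s_j+L_{jk}s_i+L_{ij}s_k).
$$
The left side and the last two terms are symmetric in $j$ and $k$. So the function $g=(\partial_ka)s_j-(\partial_ja)s_k\in V_\psi$ satisfies $gs_i\in V_\psi$ for all $i$. By Lemma B.1, $g$ is constant. For $j\ne k$, A1 then forces $\partial_ja=\partial_ka=0$. The rank condition implies $p\ge2$, so $a$ is constant on $\mathcal D$.

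**Integration.** Put $U_\psi(x)=e^{a\ell_\psi(x)}(1,s_\psi(x))\in\mathbb R^{p+1}$. By (9),
$$
\partial_ie^{a\ell}=a\,e^{a\ell}s_i,\qquad\partial_i(e^{a\ell}s_j)=e^{a\ell}(L_{ij}+b_{ij}).
$$
This is a linear system for $U$ whose coefficients do not depend on $x$. Fix $\psi^\circ\in\mathcal D$ and integrate along a path. Each coordinate of $U_\psi$ is then a linear combination of the coordinates of $U_{\psi^\circ}$.

Let $\phi$ be $s_{\psi^\circ}$ centered under $p_{\psi^\circ}$. If $a\ne0$, we have shown that
$$
e^{a(\ell_\psi-\ell_{\psi^\circ})}=\beta_0(\psi)+\beta(\psi)^\top\phi.
$$
Taking expectations under $p_{\psi^\circ}$ gives $\beta_0>0$, and we set $\vartheta=\beta/(a\beta_0)$. If $a=0$, all scores lie in $V_{\psi^\circ}$. So does their path integral $\ell_\psi-\ell_{\psi^\circ}$, and we let $\vartheta$ be its coefficient on $\phi$.

In both cases, $\ell_\psi=\ell^a_{\vartheta(\psi)}+\ell_{\psi^\circ}+b(\psi)$. The coefficients are analytic in $\psi$, since they are determined by evaluation at $p+1$ suitable points. If $D\vartheta(\psi)u=0$, then $u^\top s_\psi$ is constant, so $u=0$. Thus $\vartheta$ is a local diffeomorphism. Its image is open, and so lies in the natural domain. ∎

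### D.2 Proof of Lemma 4.4

We drop the subscript $\psi$, and suppose that (4) fails for every unit vector.

**An analytic family of relations.** Consider the linear map
$$
(u,\theta)\mapsto d(u^\top s+\theta\,v^\top Hv)\wedge d(v^\top s).
$$
It takes values in a fixed finite-dimensional space of 2-forms, and it depends polynomially on $v$. Its kernel contains $(v,0)$. By our supposition and homogeneity, the kernel has dimension at least two for every $v\ne0$.

On a small open set where the rank is maximal, Cramer's rule gives an analytic basis of the kernel. We can therefore choose an analytic kernel element $(u(v),\theta(v))$ that is never a multiple of $(v,0)$. After shrinking the open set and rescaling, $\theta$ is identically $0$ or identically $1$.

Fix $v_0$ in this set. The function $v_0^\top s$ is nonconstant. By analyticity, there is a point $x_0$ at which $\nabla_xs$ has rank at least two and, after relabeling, $\partial_{x_1}(v_0^\top s)\ne0$.

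Near $(v_0,x_0)$, use the analytic coordinates $v$, $y=v^\top s(x)$ and $z=(x_2,\dots,x_d)$. Let them range over a product of open balls, small enough that the rank stays at least two. The kernel relation says that the left side below does not depend on $z$. Hence
$$
u(v)^\top s(x)+\theta\,v^\top H(x)v=G\big(v,v^\top s(x)\big) \tag{10}
$$
for an analytic function $G(v,y)$.

**The function $G$ is quadratic in $y$.** Differentiate (10) three times in $v$, in a direction $e\in\mathbb R^p$, with $x$ fixed. The term containing $H$ disappears, and we get
$$
(\partial_e^3u)^\top s=G_{yyy}\,(e^\top s)^3+3(\partial_eG_{yy})(e^\top s)^2+3(\partial_e^2G_y)(e^\top s)+\partial_e^3G. \tag{11}
$$
Now fix $(v,y)$, and restrict to the connected hypersurface parametrized by $z$. All derivatives of $u$ and $G$ in (11) are constant there. The map $s$ is not constant there, because its differential on $\mathcal X$ has rank at least two. Let $W_j$ be the space of restrictions of polynomials in $s$ of degree at most $j$.

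Suppose that $G_{yyy}(v,y)\ne0$. Then (11) gives $(e^\top s)^3\in W_2$ for all $e$. By polarization, $s_iW_2\subseteq W_2$ for all $i$, which contradicts Lemma B.1. So $G_{yyy}=0$.

Next suppose that the linear form $e\mapsto\partial_eG_{yy}(v,y)$ is nonzero. Then (11) gives $(e^\top s)^2\in W_1$ for a dense set of $e$, and hence for all $e$. This gives $s_iW_1\subseteq W_1$, again a contradiction.

Thus $G_{yy}$ is constant in both variables, and $G=-ay^2+g_1(v)y+g_0(v)$ for a constant $a$.

**Conclusion.** Equation (10) now reads
$$
v^\top(\theta H+a\,ss^\top)v=\big(g_1(v)v-u(v)\big)^\top s+g_0(v).
$$
It holds on all of $\mathcal X$ by analytic continuation, for an open set of $v$. Hence every entry of $\theta H+a\,ss^\top$ lies in $V$.

If $\theta=1$, the model is flat at $\psi$, contrary to the hypothesis. If $\theta=0$, Lemma B.1 forces $a=0$. Then $u(v)=g_1(v)v$ by A1, contrary to the choice of $(u,\theta)$. ∎

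### D.3 Proof of Lemma 4.5

We write $s_\star,H_\star$ and $s_\dagger,p^\dagger$ for the objects at $\psi^\star$ and $\psi^\dagger$. We take $\varepsilon_1\le\varepsilon_0$, with $\varepsilon_0$ from Lemma B.2.

**Coordinates.** Define
$$
f_\varepsilon=\frac{\ell_{\psi^\dagger}-\ell_{\psi^\star}}\varepsilon=\int_0^1v^\top s_{\psi^\star+t\varepsilon v}\,dt.
$$
This function is analytic in $(\varepsilon,x)$, and $f_0=v^\top s_\star$ is nonconstant. After relabeling, $\partial_{x_1}f_0\ne0$ at some point.

Apply the inverse function theorem, with parameter $\varepsilon$, to $x\mapsto(f_\varepsilon(x),x_2,\dots,x_d)$. It gives a compact box $I\times J\subset\mathbb R\times\mathbb R^{d-1}$ with nonempty interior, and inverse charts $T_\varepsilon:I\times J\to\mathcal X$ for $0\le\varepsilon\le\varepsilon_1$. These are jointly analytic, and $f_\varepsilon(T_\varepsilon(y,z))=y$.

We may assume that all images $\mathcal X_\varepsilon=T_\varepsilon(I\times J)$ lie in the interior of one closed ball $\mathcal K\subset\mathcal X$. All remainders below are uniform on $\mathcal K$. Define the seminorm
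$$
[g]_\varepsilon^2=\int_{I\times J\times J}\big(g(T_\varepsilon(y,z))-g(T_\varepsilon(y,z'))\big)^2\,dy\,dz\,dz'.
$$

**Every score varies along the level sets.** We claim that, for small $\varepsilon>0$,
$$
[\omega^\top s_\dagger]_\varepsilon\ge c\,\varepsilon\|\omega\|\qquad\text{for all }\omega\in\mathbb R^p. \tag{12}
$$
First, $(u,\theta)\mapsto[u^\top s_\star+\theta v^\top H_\star v]_0$ is a norm on $v^\perp\times\mathbb R$. Indeed, if it vanishes, the 2-form in (4) vanishes on an open set, and hence everywhere.

Next, Taylor expansion of $\ell_{\psi^\star}$ around $\psi^\dagger$ gives
$$
v^\top s_\dagger=f_\varepsilon+\tfrac\varepsilon2\,v^\top H_\star v+O(\varepsilon^2).
$$
Write $\omega=u+bv$ with $u\perp v$, and put $\theta=b\varepsilon/2$. Then
$$
\omega^\top s_\dagger=bf_\varepsilon+u^\top s_\star+\theta v^\top H_\star v+O\big(\varepsilon(\|u\|+|\theta|)\big).
$$
Since $[f_\varepsilon]_\varepsilon=0$ and $T_\varepsilon=T_0+O(\varepsilon)$, we get $[\omega^\top s_\dagger]_\varepsilon\ge(c-C\varepsilon)(\|u\|+|\theta|)$. This proves (12).

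**The sampler.** Let $\pi_\psi(y,z)$ be the density of $p_\psi$ in the chart $T_\varepsilon$. It is bounded above and away from zero, uniformly in all its arguments and in $\varepsilon$.

Define a kernel $P_\psi$ as follows. Outside $\mathcal X_\varepsilon$, it stays put. From $T_\varepsilon(y,z)$, it stays put with probability $1/2$. Otherwise it draws $z'$ uniformly from $J$, and moves to $T_\varepsilon(y,z')$ with probability $\min\{1,\pi_\psi(y,z')/\pi_\psi(y,z)\}$. This kernel is reversible for $p_\psi$. It conserves $f_\varepsilon$, and therefore also $p^\star/p^\dagger$.

Let $Q_\psi$ be the independence Metropolis–Hastings kernel with the proposal $q$ of Lemma B.2(a). As in [13], the bound $p_\psi\le Kq$ gives
$$
Q_\psi(x,dx')\ge\min\Big\{q(x'),\ \frac{p_\psi(x')q(x)}{p_\psi(x)}\Big\}\lambda(dx')\ge\frac{p_\psi(dx')}K.
$$
Hence $Q_\psi$ has norm at most $1-1/K$ on centered functions. Set
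$$
k_\psi=(1-\gamma)P_\psi+\gamma Q_\psi,\qquad\gamma=K/\tau.
$$
For $1\le m\le c_1\varepsilon^2\tau$ and small $c_1$, we have $\gamma\le m\gamma\le Kc_1\varepsilon^2\le1/2$. So $k_\psi$ stays put with probability at least $1/4$. It satisfies $k_\psi(x,\cdot)\ge p_\psi/\tau$, so it is uniformly ergodic with relaxation time at most $\tau$.

The proposals are fixed, and the acceptance probabilities are continuous in $\psi$. By dominated convergence, the law of $(X,\tilde X)$ is continuous in total variation. Since $s_\psi(x)$ is continuous in $\psi$ and $\mathbb E\|h(\psi)\|^4\le C$, the map $\bar h$ is continuous.

**The pull toward $\psi^\dagger$.** Put $\omega=\psi^\dagger-\psi$, $\rho=\|\omega\|$ and $g=\omega^\top s_\psi$. Let $\nu$ be the measure $(p^\star/p^\dagger)\,p_\psi$ restricted to $\mathcal X_\varepsilon$.

Because $P_\psi$ conserves $p^\star/p^\dagger$, it is reversible for $\nu$. It is also lazy, so its spectrum on $L^2(\nu)$ lies in $[0,1]$. The symmetric forms $\mathcal E_m(f,g)=\int f\,(g-P_\psi^mg)\,d\nu$ therefore satisfy
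$$
c\,[f]_\varepsilon^2\le\mathcal E_1(f,f)\le\mathcal E_m(f,f)\le\int f^2d\nu. \tag{13}
$$
The first inequality holds because $\pi_\psi$ and $p^\star/p^\dagger$ are bounded below on $\mathcal X_\varepsilon$.

On $\mathcal K$, we have $p^\dagger/p_\psi=\mathrm{const}+g+O(\rho^2)$. Also, $g-P_\psi^mg$ vanishes outside $\mathcal X_\varepsilon$. The Cauchy–Schwarz inequality for $\mathcal E_m$ and (13) give
$$
\int(g-P^m_\psi g)\,dp^\star=\mathcal E_m(p^\dagger/p_\psi,\,g)\ge\mathcal E_m(g,g)-C\rho^2\,\mathcal E_m(g,g)^{1/2}.
$$
Since $g=\omega^\top s_\dagger+O(\rho^2)$, inequalities (12) and (13) give $\mathcal E_m(g,g)^{1/2}\ge c\varepsilon\rho-C\rho^2$. So there is a constant $\kappa\in(0,\frac12]$ such that, for every $m$,
$$
\int(g-P^m_\psi g)\,dp^\star\ge c\,\varepsilon^2\rho^2\qquad\text{whenever }\rho\le\kappa\varepsilon. \tag{14}
$$

**The global moves.** Expand $k_\psi^m=(1-\gamma)^mP_\psi^m+(1-(1-\gamma)^m)R_\psi$, where $R_\psi$ is a $p_\psi$-invariant Markov kernel. By invariance and Lemma B.2,
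$$
\Big|\int(g-R_\psi g)\,dp^\star\Big|=\Big|\int(r-1)(g-R_\psi g)\,dp_\psi\Big|\le2\|r-1\|_2\|g\|_2\le C\varepsilon\rho.
$$
We have $(1-\gamma)^m\ge1/2$ and $1-(1-\gamma)^m\le Kc_1\varepsilon^2$. Together with (14), this gives
$$
\langle\psi^\dagger-\psi,\bar h(\psi)\rangle\ge c\,\varepsilon^2\rho^2-Cc_1\varepsilon^3\rho.
$$
For small enough $c_1$, the right side is positive when $\kappa\varepsilon/2\le\rho\le\kappa\varepsilon$. ∎

### D.4 Proof of Proposition 4.6

Fix $m$ and one small $\varepsilon$ in Appendix D.3. Constants may now depend on these choices.

By (12), the partial derivatives in $z$ of $s_\dagger\circ T_\varepsilon$ span $\mathbb R^p$. Choose $p$ of them that form a basis. By continuity, they can be taken at distinct interior points $x_1,\dots,x_p$.

Move each $x_i$ slightly in the corresponding direction, to a point $x_i'$. Then $f_\varepsilon(x_i)=f_\varepsilon(x_i')$, and the vectors $s_\dagger(x_i)-s_\dagger(x_i')$ form a basis. Choose $\varrho$ larger than all distances within pairs, and smaller than all distances between different pairs.

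First take as carrier the Lebesgue measure on the balls of radius $\zeta$ around these $2p$ points. A proposal lands in the partner ball with probability $(\zeta/\varrho)^d$. Two or more moves occur with probability $O(\zeta^{2d})$. A move within one ball has probability $O(\zeta^d)$ and changes the score by $O(\zeta)$.

Let $\hat p_\psi\propto e^{\ell_\psi}$ be the distribution on the $2p$ centers, and let $\hat r=\hat p_{\psi^\star}/\hat p_\psi$. As $\zeta\to0$, the field $m^{-1}(\varrho/\zeta)^d\,\bar h(\psi)$ converges uniformly near $\psi^\dagger$ to
$$
F(\psi)=\sum_{i=1}^p\min\{\hat p_\psi(x_i),\hat p_\psi(x_i')\}\,\big(\hat r(x_i)-\hat r(x_i')\big)\big(s_\psi(x_i)-s_\psi(x_i')\big).
$$
Put $\omega=\psi^\dagger-\psi$. Since $f_\varepsilon$ agrees on each pair,
$$
\log\hat r(x_i)-\log\hat r(x_i')=\omega^\top\big(s_\dagger(x_i)-s_\dagger(x_i')\big)+O(\|\omega\|^2).
$$
The mean value theorem then gives $\langle\omega,F(\psi)\rangle\ge c\|\omega\|^2-C\|\omega\|^3$. So $F$ points strictly inward on a small sphere around $\psi^\dagger$. The same holds for $\bar h$ when $\zeta$ is small.

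Now add to the carrier a small multiple of Lebesgue measure on $\mathcal K$. As this multiple tends to zero, so does the probability of starting or landing outside the small balls. The score is bounded on $\mathcal K$, so the strict inequality persists.

Brouwer's theorem gives a zero $\psi\ne\psi^\star$ of $\bar h$ inside the sphere. The function $\ell_\psi-\ell_{\psi^\star}$ is nonconstant by Lemma B.2(c). By analyticity it is nonconstant on $\mathcal K$, so this zero is spurious. ∎
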